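# Fuel and Time Limits for Camera-Only Inspection of a Self-Occluding Satellite

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the fuel and time needed to inspect a satellite of arbitrary shape grow as its recesses narrow. The deputy spacecraft is a point that obeys the Clohessy–Wiltshire equations with unbounded thrust. The chief satellite is fixed in Hill's frame and is never eclipsed, and the keep-in radius is at least eleven times the keep-out radius. The deputy must see, in sunlight, every point that has an unobstructed cone of half-angle $\varepsilon$ around some Sun direction. As $\varepsilon\to0$, the worst-case fuel for a mission of duration $T$, longer than a fixed number of orbits, is of order $\varepsilon^{-4}/T$ up to a critical duration of order $\varepsilon^{-2}$. A constant factor more time reduces it to order $1/\varepsilon$ if the Sun lies in the orbital plane, and to order one at any other fixed Sun elevation below $90^\circ$. The lower bounds hold even if the deputy knows the shape and its own state exactly. The upper bounds are attained by safe policies that know neither and measure only the bearing to the chief. They tolerate a small bearing error independent of $\varepsilon$ and small disturbances of order $\varepsilon^2$, and they guarantee a feature dwell time of optimal order. For an in-plane Sun, the leading constant is bracketed explicitly, and the bracket closes as the chief becomes small relative to the keep-in radius.

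## I. Introduction

On-orbit inspection requires a deputy spacecraft to view each part of a chief satellite while that part is sunlit. Nozzles, baffles, gaps between modules and punctures make this difficult. A point at the bottom of a recess is lit for a small part of each orbit and can be seen from few directions. The deputy may not know where the recesses are, and it may have to navigate with the camera that it uses for inspection. The basic design question is how much fuel and time a complete inspection takes under these conditions.

One approach is to plan transfers between fuel-free relative orbits [2], [3]. Reinforcement learning has been applied to spherical chiefs under illumination constraints [4], and experiments show that its fuel use depends strongly on whether the policy exploits natural drift [5]. Recent planners handle realistic shapes and lighting through rendering [6], [7], or project coverage patterns onto the structure [8]. These methods compute trajectories for a given model of the chief. They do not bound the fuel that every trajectory must use. Such bounds are known for lawn mowing [9] and for tours of a double integrator [10], but they concern length or time, without orbital forces or illumination windows.

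The starting point of this paper is the architecture of Ogri *et al.* [1], in which one monocular camera serves both localization and inspection. A switched observer estimates distances to features as they enter and leave the field of view (FOV), and a barrier function enforces safety. The analysis assumes that velocity is measured, that the motion is sufficiently exciting, and that features remain visible for a minimum dwell time. It leaves open whether the guidance can enforce the last two conditions, whether the inspection is completed, and what the reliance on a camera costs.

This paper answers these questions, up to constant factors and in the worst case, for chiefs of arbitrary shape. Let $\varepsilon$ be the angular aperture of the recesses to be inspected, $T$ the available time and $\beta$ the elevation of the Sun above the orbital plane. Under the assumptions of Section II, for small $\varepsilon$, the optimal worst-case fuel has the following order, where $T_0,\kappa_1,\kappa_2$ are constants.

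| Available time | $\beta=0$, as in [1] | fixed $0<\lvert\beta\rvert<\pi/2$ |
|---|---|---|
| $T_0\le T\le\kappa_1\varepsilon^{-2}$ | $\varepsilon^{-4}/T$ | $\varepsilon^{-4}/T$ |
| $T\ge\kappa_2\varepsilon^{-2}$ | $\varepsilon^{-1}$ | $1$ |

The table is the same for a deputy that knows the shape and its own state as for a deputy that has only bearings of fixed accuracy. Between its two rows, a constant factor in time saves an unbounded factor in fuel. The longest dwell time that can be guaranteed to every feature is of order $\min\{\varepsilon,\varepsilon^3T\}$, and the same policies provide it.

Several ingredients are classical. They include relative orbital elements and the efficiency of along-track burns [12], slowly drifting inspection ellipses [13], range recovery from a known maneuver [14], oscillatory scan patterns [8], and swept-area bounds [9]. The contribution is the matching upper and lower bounds, which to our knowledge are the first for a self-occluding chief.

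## II. Problem Formulation

### A. Relative dynamics

Let $p=(x,y,z)$ be the position of the deputy in Hill's frame, whose radial, along-track and cross-track axes are $\vec x_H,\vec y_H,\vec z_H$. Time is measured in units of $1/n$, where $n$ is the mean motion, so an orbit lasts $2\pi$. The Clohessy–Wiltshire equations [11] are

$$\mathcal Lp:=(\ddot x-2\dot y-3x,\ \ddot y+2\dot x,\ \ddot z+z)=u+w,\tag{1}$$

where $u$ is the thrust acceleration and $w$ is a disturbance. Impulses are allowed. The fuel used on an interval $I$ is $F(I)=\int_I|u|$, and $F$ denotes the total. The physical $\Delta v$ is $nF$. A trajectory is *safe* if it stays in $\mathcal S=\{r_{\min}\le|p|\le R\}$.

For a solution of $\mathcal Lp=f$, define the elements

$$x_c=4x+2\dot y,\quad y_c=y-2\dot x,\quad \alpha=e^{it}(x-x_c+i\dot x),\quad \zeta=e^{it}(z+i\dot z).\tag{2}$$

Direct calculation gives

$$x=x_c+\operatorname{Re}(\alpha e^{-it}),\quad y=y_c+2\operatorname{Im}(\alpha e^{-it}),\quad z=\operatorname{Re}(\zeta e^{-it}),\tag{3}$$

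$$\dot x_c=2f_y,\quad \dot y_c=-\tfrac32x_c-2f_x,\quad \dot\alpha=e^{it}(-2f_y+if_x),\quad \dot\zeta=ie^{it}f_z.\tag{4}$$

An unforced solution with $x_c=0$ is $2\pi$-periodic and is called a *natural orbit*.

### B. Sun dynamics and the chief satellite

The initial Sun angle plays no role, so we take the Sun direction to be

$$s(t)=(\cos\beta\sin t,\ \cos\beta\cos t,\ \sin\beta),\qquad|\beta|<\pi/2.\tag{5}$$

**Assumption 1.** The chief is a compact set, fixed in Hill's frame and contained in the ball $|q|\le r_c$. Only the chief blocks light. The radii satisfy $r_c<r_{\min}$ and $R\ge11r_{\min}$.

A point $q$ of the chief is *inspected* at time $t$ if the segment from $q$ to $p(t)$ and the ray from $q$ along $s(t)$ both meet the chief only at $q$. It is *tracked with dwell time $\tau$ and parallax $\psi$* if it is inspected throughout an interval of length $\tau$, and the lines of sight at the two ends differ by an angle of at least $\psi$.

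**Definition 1.** A point $q$ of the chief is *$\varepsilon$-exposed* if, for some phase $\theta$, the open cone with apex $q$, axis $s(\theta)$ and half-angle $\varepsilon$ misses the chief.

*Remark 1.* No convexity or smoothness is assumed. The example in [1] has $\beta=0$ and $R/r_{\min}\approx53$.

### C. Camera model

**Assumption 2.** From every point of $\mathcal S$, the ball $|q|\le r_c$ lies within the FOV and range of the camera. The only navigation measurement is a bearing $\ell(t)$, expressed in Hill's frame. The bearing error and the disturbance are arbitrary subject to

$$\Big|\ell-\frac p{|p|}\Big|\le\eta,\qquad|w|\le\eta\varepsilon^2.\tag{6}$$

**Assumption 3.** The initial state is unknown. It belongs to a known compact set $\mathcal X_0$ whose positions lie in the interior of $\mathcal S$.

*Remark 2.* The constant $\eta\le1$ will be small but independent of $\varepsilon$. The navigation error can therefore be much larger than the cones that the deputy must enter.

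### D. Inspection objective

**Definition 2.** For a chief with finitely many $\varepsilon$-exposed features, consider the infimum of $F$ over safe undisturbed trajectories of duration at most $T$ that inspect every feature. The initial state may be chosen freely. Let $F_{\rm known}(\varepsilon,T)$ be the supremum of this quantity over chiefs and feature sets.

**Definition 3.** A *policy* is a causal map from $\ell$ to $u$ that may depend on $\varepsilon$ and $T$ but not on the chief. It is *successful* if, for all initial states and errors allowed by Assumptions 2 and 3, it is safe, ends by time $T$, and inspects every $\varepsilon$-exposed point of every chief. Let $F_{\rm cam}(\varepsilon,T)$ be the infimum of the worst-case fuel over successful policies.

Both functions are nonincreasing in $T$, and $F_{\rm known}\le F_{\rm cam}$. The objective is to bound the first from below and the second from above.

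Throughout, $\varepsilon$ is sufficiently small. The symbols $c$, $C$ and $O(\cdot)$ denote constants that depend only on the radii, $\beta$, $\mathcal X_0$ and design parameters that have already been fixed. They never depend on $\varepsilon$, $T$ or the shape of the chief.

## III. Update Laws for Camera-Only Navigation

### A. Initial acquisition

Range and velocity are first recovered from a known maneuver, following the principle of [14]. The deputy applies a unit impulse along $\vec z_H$ at time $t_a/3$ and another along $\vec x_H$ at time $2t_a/3$.

**Lemma 1.** For some $t_a\in(0,1]$, the deputy stays in a fixed compact subset of the interior of $\mathcal S$ on $[0,t_a]$. For every $\eta_1>0$ there is $\eta\in(0,\eta_1]$ for which the bearings on $[0,t_a]$ determine the state at $t_a$ to within $\eta_1$.

*Proof.* The first claim holds for small $t_a$ because $\mathcal X_0$ is compact.

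Suppose that two undisturbed trajectories $p,p'$ have the same exact bearings. Their difference $d$ is an unforced solution with $d\times p=0$. On the three arcs, $p$ equals $p_0$, $p_0+k_1$ and $p_0+k_1+k_2$, where $p_0$ is unforced and $k_1,k_2$ are the two impulse responses. All these functions are analytic, so successively $d\times p_0$, $d\times k_1$ and $d\times k_2$ vanish identically. The response $k_1$ is cross-track, $k_2$ is in-plane, and both are nonzero almost everywhere. Hence $d=0$.

The map from $\mathcal X_0$ to exact bearing records, with the uniform norm, is therefore continuous and injective. By compactness its inverse is uniformly continuous. The disturbance changes states and bearings by $O(\eta)$. It suffices to select any state in $\mathcal X_0$ whose undisturbed record is within $C\eta$ of the measured one, and to propagate it to $t_a$. ∎

### B. Correction of along-track drift

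A reference $p^*$ in $\mathcal S$ is *admissible*, with constants $(M,L,\varrho_0)$, if:

- it starts at time $t_a$ in the estimated state;
- it ends by time $M\varepsilon^{-2}$;
- every interval of length $L$ contains a time at which $\varrho^*:=(x^{*2}+z^{*2})^{1/2}\ge\varrho_0$.

Let $\Lambda\ge\max\{L,1\}$ and $t_0=t_a$. Choose times $t_j$ with

$$h_j:=t_{j+1}-t_j\in[H_j,2H_j],\qquad H_j=\Lambda\min\{2^j,1/\varepsilon\},\tag{7}$$

such that $\varrho^*(t_j)\ge\varrho_0$ for every $j\ge1$ with $t_j$ inside the mission. The control is $\mathcal Lp^*$ plus an along-track impulse $g_j$ at each such time, where $\hat y_0=0$ and

$$\hat y_j=\Big(\frac{\varrho^*\ell_y}{\sqrt{\ell_x^2+\ell_z^2}}-y^*\Big)(t_j),\qquad g_j=\frac13\Big(\frac{\hat y_j-\hat y_{j-1}}{h_{j-1}}+\frac{\hat y_j}{h_j}\Big).\tag{8}$$

The next section analyzes the error $\tilde p=p-p^*$.

## IV. Stability Analysis of the Navigation Error

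The error need not be small compared with $\varepsilon$. The following theorem shows that it nearly repeats from one orbit to the next, which will be enough for coverage.

**Theorem 1.** Fix $(M,L,\varrho_0)$. There is $\Lambda$ such that, for every $\bar\eta>0$, some $\eta>0$ has the following property for all $\varepsilon\le1$ and all admissible references. The impulses (8) use fuel at most $\bar\eta$, and, for times within the mission and integers $k\ge0$,

$$|\tilde p|+|\dot{\tilde p}|\le\bar\eta,\tag{9}$$

$$|\tilde p(t+2\pi)-\tilde p(t)|\le\bar\eta(\varepsilon+1/t)\qquad(t\ge1),\tag{10}$$

$$|(\tilde x,\tilde z)(t+2\pi k)-(\tilde x,\tilde z)(t)|\le\bar\eta\varepsilon(1+k\varepsilon)\qquad(t\ge1/\varepsilon).\tag{11}$$

*Proof.* Here $(x_c,y_c,\alpha,\zeta)$ are the elements of $\tilde p$. They obey (4), driven by $w$ and the impulses $g_j$. Put $B=\Lambda^2\eta_1$, with $\eta\le\eta_1$ as in Lemma 1. Until $\Lambda$ is fixed, constants do not depend on $\Lambda$ or $\eta_1$.

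We show by induction that the impulses before $t_j$ use fuel at most $B$ and that $|y_c|\le CB$ on $[t_0,t_j]$. For $j=1$ this follows from Lemma 1 and $h_0\le2\Lambda$.

Suppose it holds for $j$. The total impulse of $w$ is at most $M\eta$, so $|x_c|+|\alpha|+|\zeta|\le CB$ before $t_j$. Thus $|\tilde p|\le CB\le\varrho_0/2$ if $\eta_1$ is small. An exact bearing satisfies $y=\sqrt{x^2+z^2}\,\ell_y/\sqrt{\ell_x^2+\ell_z^2}$. Hence $\hat y_i$ differs from $\tilde y(t_i)$ by $O(\eta+|\tilde x|+|\tilde z|)$ for $i\ge1$. With (3), and Lemma 1 for $i=0$, this gives

$$|\hat y_i-y_c(t_i)|\le CB,\qquad0\le i\le j.\tag{12}$$

The constant in (12) does not involve the bound on $y_c$.

Let $v=-\frac32x_c$. Since $|w|h_i^2\le4B$, equation (4) gives

$$y_c(t_j)-y_c(t_{j-1})=h_{j-1}v(t_j^-)+O(B).$$

The impulse changes $v$ by $-3g_j$. Using (8), (12) and $\frac12\le h_j/h_{j-1}\le4$, we obtain

$$v(t_j^+)=-y_c(t_j)/h_j+O(B/h_j).$$

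Therefore $y_c(t_{j+1})=O(B)$, with a constant that does not grow with $j$. It follows that $|y_c|\le CB$ and $|x_c|+|g_j|\le CB/h_j$ on $[t_j,t_{j+1})$. By (7), $\sum_j1/h_j\le(3+M)/\Lambda$. Fixing $\Lambda$ large makes the total fuel at most $B$ and closes the induction.

This proves (9) with $C\eta_1$ in place of $\bar\eta$. Next, (7) gives $h_j\ge c\min\{t_{j+1},1/\varepsilon\}$. Thus $x_c$ and the impulses on $[t,t+2\pi]$ are $O(\eta_1(\varepsilon+1/t))$, and (3) and (4) give (10). After time $1/\varepsilon$, the impulses have size $O(\eta_1\varepsilon)$ and are at least $c/\varepsilon$ apart. At a fixed phase, $(\tilde x,\tilde z)$ depends only on $x_c,\alpha,\zeta$, whose changes are bounded by a constant times the applied impulse, including that of $w$. This gives (11). Finally, take $C\eta_1\le\bar\eta$. ∎

The following section derives limits that no trajectory can overcome.

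## V. Necessary Conditions on Fuel and Dwell Time

### A. A chief that is hard to inspect

In this section trajectories are safe and $w=0$. Let

$$\mathcal Q(\theta)=\{q:\ |q|=r_c,\ q\cdot s(\theta)\ge2\varepsilon r_c\}.$$

Fix $\gamma\in(0,1]$ and put $\varepsilon'=(1+\gamma)\varepsilon$. The deputy *serves* the pair $(\theta,q)$ at time $t$ if

$$\angle(s(t),s(\theta))\le\varepsilon',\qquad\angle(p(t)-q,s(\theta))\le\varepsilon'.\tag{13}$$

**Lemma 2.** There is a chief with finitely many $\varepsilon$-exposed features such that, for every $\theta$ and $q\in\mathcal Q(\theta)$, one of the features can be inspected only while $(\theta,q)$ is served.

*Proof.* Choose a fine finite net $(\theta_i,q_i)$ of these pairs, with distinct $q_i$. Place features at $q_i'=(1-\delta)q_i$. From the ball of radius $r_c$, remove the open cones with apex $q_i'$, axis $s(\theta_i)$ and half-angle $\varepsilon$.

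Every unit direction $v$ of the $i$th cone satisfies $v\cdot q_i\ge\varepsilon r_c$. The $i$th pit therefore shrinks to $q_i$ as $\delta\to0$, and the pits have disjoint closures for small $\delta$. Each feature is then $\varepsilon$-exposed, and it is lit or seen only along directions in its own cone. Since the deputy is at least $r_{\min}-r_c$ from the ball, a sufficiently fine net and small $\delta$ give (13). ∎

A trajectory that inspects this chief serves every pair. The first inequality in (13) forces $t$ to lie within $C\varepsilon$ of $\theta$ modulo $2\pi$, so the duration is at least $1$.

On any unit interval $I$, the mean of $\dot p$ is bounded, and by (1) the variation of $\dot p-(2y,-2x,0)$ is at most $C+F(I)$. Hence

$$\sup_I|\dot p|\le C(1+F(I)).\tag{14}$$

### B. Bounds for every Sun elevation

**Theorem 2.** There is $\kappa_1\in(0,1]$ with the following property. Let a trajectory of duration $T$ inspect all features of the chief of Lemma 2 with $\gamma=1$. Then:

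1. If $T\le\kappa_1\varepsilon^{-2}$, then $F\ge c\varepsilon^{-4}/T$.
2. If $\beta\ne0$, then $F\ge c$.
3. If every feature is tracked with dwell time $\tau$, then $\tau\le C\min\{\varepsilon,\varepsilon^3T\}$.

*Proof.* Let $W(\theta)$ be the set of times in $[0,T]$ that satisfy the first inequality in (13). It consists of at most $CT$ intervals, each of length at most $C\varepsilon$. Let $\Pi$ be the orthogonal projection along $s(\theta)$. It maps $\mathcal Q(\theta)$ bijectively onto a disk of area $\pi r_c^2(1-4\varepsilon^2)$. Serving $(\theta,q)$ implies $|\Pi(p-q)|\le h:=4R\varepsilon$.

*Claim 1.* The $h$-neighborhood of a plane curve of length $l$ has area at most $2hl+\pi h^2$. Since the whole disk is served,

$$c\le\varepsilon^2T+\varepsilon\int_{W(\theta)}|\dot p|.$$

Averaging over $\theta$ gives

$$c\le\varepsilon^2\Big(T+\int_0^T|\dot p|\Big).\tag{15}$$

On the other hand, integration by parts, (1) and (14) give

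$$\int_0^T|\dot p|^2=\big[p\cdot\dot p\big]_0^T-\int_0^Tp\cdot\ddot p\le C\Big(T+F+\int_0^T|\dot p|\Big).$$

Young's inequality absorbs the last term. The Cauchy–Schwarz inequality then yields

$$\Big(\int_0^T|\dot p|\Big)^2\le CT(T+F).\tag{16}$$

For small $\kappa_1$, (15) and (16) imply $F\ge(c-\kappa_1^2)\varepsilon^{-4}/T$, with $c$ independent of $\kappa_1$. This proves the claim.

*Claim 2.* By symmetry take $\beta>0$. Consider $\theta\in\{0,\pi\}$ and $q=r_cs(\theta)$. At times $t',t''$ when these two pairs are served, $z\ge r_c\sin\beta$, provided $2\varepsilon<\beta$. By (3), (4) and (14),

$$2r_c\sin\beta\le z(t')+z(t'')\le|\zeta(t')-\zeta(t'')|+C\varepsilon\sup|\zeta|\le F+C\varepsilon(1+F).$$

*Claim 3.* A tracking interval lies in one component of some $W(\theta)$, so $\tau\le C\varepsilon$. At each time, the served pairs have measure at most $C\varepsilon h^2$ in the coordinates $(\theta,\Pi q)$. Every pair is served for time at least $\tau$. Fubini's theorem gives $\tau\le C\varepsilon^3T$. ∎

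### C. The fuel floor for an in-plane Sun

Along-track drift is almost free when time is plentiful. When $\beta=0$, however, the Sun crosses the along-track axis twice per orbit, and drift does not move the deputy across recesses that open along that axis. The following theorem gives the resulting cost. Let

$$c_*=\frac{\pi}{2(2+\sqrt3)}\approx0.421.$$

**Theorem 3.** If $\beta=0$, then, uniformly in $T$ as $\varepsilon\to0$,

$$F_{\rm known}(\varepsilon,T)\ge(1-o(1))\frac{c_*r_c^2}{R\varepsilon}.$$

*Proof.* Use the chief of Lemma 2 with $\varepsilon\le\gamma\le1/4$. Constants in this proof do not depend on $\gamma$. We may assume $F\le r_c^2/(R\varepsilon)$.

Call the window $|t-k\pi|\le\varepsilon'$ *pass $k$*, and note that $s(k\pi)=(-1)^k\vec y_H$. Let $E_k$ consist of the points $(q_x,q_z)$ for which $q\in\mathcal Q(k\pi)$ and $(k\pi,q)$ is served during pass $k$. The even passes cover a disk of area $\pi r_c^2(1-4\varepsilon^2)$, and so do the odd passes. Put $\varepsilon''=\tan\varepsilon'$. Since $(-1)^kq_y\ge0$, a served point satisfies

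$$|(x,z)(t)-(q_x,q_z)|\le\varepsilon''|y(t)|.\tag{17}$$

*Step 1: passes near large maneuvers are negligible.* Let $I_k=[k\pi-1/\gamma,\,k\pi+1/\gamma]$. Call pass $k$ *quiet* if $I_k$ lies inside the mission and $F(I_k)\le\gamma$. Each time belongs to at most $C/\gamma$ of these intervals, so at most $C(1+F)/\gamma^2$ passes are not quiet. By (14) and (17), $E_k$ has area at most $C\varepsilon^2(1+F(I_k))$. The passes that are not quiet therefore cover area at most $C\varepsilon^2(1+F)/\gamma^2$.

*Step 2: geometry of a quiet pass.* On $I_k$, the element $y_c$ is bounded by (14), and $x_c$ varies by at most $2\gamma$. Integrating the equation for $y_c$ in (4) gives $|x_c|\le C\gamma$. Thus, on $|t-k\pi|\le\pi$, the state is within $C\gamma$ of the natural orbit with the elements $y_c,\alpha,\zeta$ of time $k\pi$. That orbit lies in the ball of radius $R'=R+C\gamma$.

Put $\xi=(\xi_1,\xi_2)=(\operatorname{Im}\alpha,\operatorname{Im}\zeta)$ and $Y=|y_c|+2|\xi_1|$. Averaging the orbit with its reflection $(-x,y,-z)(-t)$ shows that the curve

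$$(\xi_1\sin t,\ y_c+2\xi_1\cos t,\ \xi_2\sin t)$$

lies in the same ball. Taking $\cos t=\pm1$ and $\cos t=0$ gives $Y\le R'$ and $|\xi|\le R'$.

Now take $\cos t=\pm\frac13$, with the sign that maximizes the absolute value of the middle coordinate. Pair the absolute values of the three coordinates with the unit vector $(\sqrt2,1,\sqrt6)/3$. This gives $Y/3+4\sqrt3|\xi_2|/9\le R'$, and hence

$$Y+|\xi_2|\le\tfrac{3\sqrt3}4R'+\big(1-\tfrac{\sqrt3}4\big)Y\le\big(1+\tfrac{\sqrt3}2\big)R'.\tag{18}$$

*Step 3: area covered per unit of fuel.* Define the plane curves

$$Q_\pm(t)=(x_c\pm\operatorname{Re}\alpha,\ \pm\operatorname{Re}\zeta).$$

During a quiet pass, with $\pm=(-1)^k$,

$$(x,z)(k\pi+\phi)=Q_\pm(k\pi)\pm\phi\xi+O(\gamma\varepsilon),\qquad|y|\le Y+C\gamma.$$

Split the quiet passes, in order, into at most $1+F/\gamma$ groups, so that at most $\gamma$ of fuel is used between the first and last pass of each group. Within a group, $\xi$ varies by $O(\gamma)$. Take $(Y,\xi)$ from the pass of the group with the largest $Y$. Let $\mathcal K$ be the Minkowski sum of the segment $[-\xi,\xi]$ and the disk of radius $Y+C\gamma$. By (17), every pass of the group satisfies

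$$E_k\subset Q_\pm(k\pi)+\varepsilon''\mathcal K.$$

Translating $\varepsilon''\mathcal K$ by a vector $v$ adds area at most

$$2\varepsilon''\big((Y+C\gamma)|v|+|\xi\times v|\big).\tag{19}$$

This expression is a norm in $v$. The even and odd areas of the group therefore sum to at most $C\varepsilon^2$ plus the integrals of (19) along $Q_+$ and $Q_-$.

With $\sigma=\sin(t/2)$ and $\chi=\cos(t/2)$, equation (4) gives

$$\dot Q_+=2\sigma(2\sigma u_y-\chi u_x,\ -\chi u_z),\qquad\dot Q_-=2\chi(2\chi u_y+\sigma u_x,\ \sigma u_z).$$

By the Cauchy–Schwarz inequality,

$$|\dot Q_+|+|\dot Q_-|\le2(u_x^2+4u_y^2+u_z^2)^{1/2}\le4|u|.$$

The sum of these two vectors is $(4u_y,0)$, and their difference is $-2(2u_y\cos t+u_x\sin t,\ u_z\sin t)$. Using $|a|+|b|=\max\{|a+b|,|a-b|\}$ for real $a,b$, we obtain

$$|\xi\times\dot Q_+|+|\xi\times\dot Q_-|\le\max\{4|\xi_2|,2|\xi|\}\,|u|.$$

By (18) and $4Y+2|\xi|\le6R'$, the two integrands sum to at most $4\varepsilon''((2+\sqrt3)R+C\gamma)|u|$.

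*Step 4: summation.* Adding all groups and the passes of Step 1 gives

$$2\pi r_c^2(1-4\varepsilon^2)\le4\varepsilon''\big((2+\sqrt3)R+C\gamma\big)F+C\varepsilon^2(1+F)/\gamma^2.$$

The last term tends to zero with $\varepsilon$. Let $\varepsilon\to0$ and then $\gamma\to0$. ∎

The next section constructs references that meet these bounds.

## VI. Safe Guidance Design under Illumination and Occlusion Constraints

### A. From coverage to dwell time and parallax

Since the shape is unknown, the guidance treats every pair $(\theta,q)$ with $|q|\le r_c$ as a possible feature.

**Definition 4.** A safe trajectory *hits* $(\theta,q)$ at speed $V\ge1$ if there are a time $t_*$ and a unit vector $\mu_0\perp s(\theta)$ such that:

- both angles in (13) are at most $(1-c)\varepsilon$ at $t_*$;
- $|\dot p|\le CV$ and $\mu_0\cdot\dot p\ge cV$ on $[t_*,t_*+\varepsilon/V]$.

**Lemma 3.** If every pair is hit at speed $V$, with uniform constants, then every $\varepsilon$-exposed point of every chief is tracked with dwell time $c\varepsilon/V$ and parallax $c\varepsilon$.

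*Proof.* Let $q$ be $\varepsilon$-exposed at phase $\theta$. Both angles change at rate $O(V)$, so the Sun and the deputy remain in the free cone for time $c\varepsilon/V$. During that time the line of sight $\lambda=(p-q)/|p-q|$ satisfies $|\mu_0\cdot\lambda|\le\varepsilon$. Hence

$$\mu_0\cdot\dot\lambda=\frac{\mu_0\cdot\dot p-(\mu_0\cdot\lambda)(\lambda\cdot\dot p)}{|p-q|}\ge cV.\qquad∎$$

Let $\nu(t)$ be a smooth periodic unit vector orthogonal to both $s(t)$ and $\vec y_H$. Take $\nu=\vec z_H$ if $\beta=0$, and normalize $s\times\vec y_H$ otherwise. Put $\mu=s\times\nu$. The scans below run in rows along $\mu$ and advance along $\nu$. Because $\nu\cdot\vec y_H=0$, along-track error cannot open a gap between rows.

A *scan* is a segment of the reference that stays in a fixed compact subset of the interior of $\mathcal S$ and attains $\varrho^*\ge c$ in every interval of length $2\pi$. A scan *hits* a pair if $p^*+\tilde p$ does so for every error that satisfies (9)–(11) with a sufficiently small constant $\bar\eta$.

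### B. A drift scan with bounded fuel

**Lemma 4.** Let $\mathcal P$ be a compact set of pairs on which $s(\theta)$ is never parallel to $\vec y_H$. A fixed finite number of scans, started after time $1/\varepsilon$, hit every pair of $\mathcal P$ at speed $1$. Their total duration is $O(\varepsilon^{-2})$ and their total fuel is $O(1)$.

*Proof.* By compactness, it suffices to treat a neighborhood $U$, independent of $\varepsilon$, of one pair $(\bar\theta,\bar q)$.

*A safe natural orbit.* Let $(x_0,y_0,z_0)$ be the point at which the ray from $\bar q$ along $s(\bar\theta)$ reaches radius $\rho_0=2.5r_{\min}$. With $\phi=t-\bar\theta$, the natural orbits through this point are

$$\big(x_0\cos\phi+v_1\sin\phi,\ \ y_0-2v_1+2v_1\cos\phi-2x_0\sin\phi,\ \ z_0\cos\phi+v_2\sin\phi\big).\tag{20}$$

Choose $(v_1,v_2)=\pm(-z_0,x_0)$ with $v_1y_0\le0$, and call the orbit $P$. Along it, $\varrho=\sqrt{x^2+z^2}$ is constant and $|y_0|-2\varrho\le|y|\le|y_0|+4\varrho$. The extreme singular values of these two shears give

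$$(\sqrt2-1)\rho_0\le|P|\le(2+\sqrt5)\rho_0.$$

If $|y_0|<2\varrho$, the lower bound follows instead from $\varrho\ge\rho_0/\sqrt5$. By Assumption 1, $P$ lies in the interior of $\mathcal S$. After adding a small multiple of $(0,0,\sin\phi)$ if necessary, $\dot P(\bar\theta)$ has a nonzero component orthogonal to $s(\bar\theta)$. In particular, $P$ is not constant, so it leaves the $y$-axis.

*The scan.* By (20), there is a natural orbit $P_1$ with $P_1(\bar\theta)=\nu(\bar\theta)$. For small $\delta,\gamma>0$, put $m=\lceil1/(\gamma\varepsilon)\rceil$ and

$$p^*=P+\delta\big(a\,\vec y_H-\tfrac23\dot a\,\vec x_H+bP_1\big),\qquad a=\sin(t/m),$$

where $b$ rises linearly from $-1$ to $1$ during $m^2$ orbits. Fix $\delta$ so small that this is a scan and that, near phase $\bar\theta$, it retains the transverse velocity of $P$ and satisfies $s(\bar\theta)\cdot(p^*-\bar q)>r_{\min}$. Then

$$\mathcal Lp^*=\delta\big(-\tfrac23\dddot a,\ -\tfrac13\ddot a,\ 0\big)+O(|\dot b|)=O(m^{-2}),$$

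so the fuel is $O(1)$.

*Coverage.* For $(\theta,q)\in U$, evaluate $G_k=\nu(\theta)\cdot(p-q)$ and $J_k=\mu(\theta)\cdot(p-q)$ at the times $\theta+2\pi k$. Let $\kappa=\mu(\bar\theta)\cdot\vec y_H$, which is nonzero by hypothesis. For small $U$, $\bar\eta$ and $\varepsilon$,

$$|G_k-\delta b|\le\delta/4,\qquad|J_k-\delta\kappa a|\le\delta|\kappa|/4.$$

If $\bar\eta\le\gamma^2$, then (10), (11) and $\nu\cdot\vec y_H=0$ give

$$|G_{k+j}-G_k|\le C\gamma\varepsilon\quad(0\le j\le m),\qquad|J_{k+1}-J_k|\le C\gamma\varepsilon,$$

with $C$ independent of $\gamma$.

The sequence $G_k$ changes sign, so $|G_k|\le C\gamma\varepsilon$ for some $k$. There $|b|\le1/2$, so the next $m+1$ orbits belong to the scan. Over the next $m$ orbits, $a$ completes a period and $J$ changes sign. At one of these times both $|G|$ and $|J|$ are at most $C\gamma\varepsilon$, and the Sun direction is exactly $s(\theta)$. For small $\gamma$, this is a hit at speed $1$. ∎

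### C. A raster for the along-track recesses

When $\beta=0$, Lemma 4 omits phases near $0$ and $\pi$. Equality in (18) suggests treating them from the circular natural orbit

$$P_\circ(t)=\big(\tfrac12\sin t,\ \cos t,\ \tfrac{\sqrt3}2\sin t\big),\qquad|P_\circ|=1.$$

**Lemma 5.** Let $\beta=0$. There are $\delta>0$ and a scan of duration $O(\varepsilon^{-2})$, started after time $1/\varepsilon$, that hits at speed $1$ every pair with $\operatorname{dist}(\theta,\pi\mathbb Z)\le\delta$. Its fuel is at most

$$\Big(\frac{c_*r_c^2}{R-3r_c}-c\Big)\frac1\varepsilon.$$

*Proof.* For small $\gamma$, put

$$r=(1+\gamma)r_c,\quad\rho=R-2r-\gamma r_c,\quad A=\big(1+\tfrac{\sqrt3}2\big)\rho-r_c,\quad D=2(1-2\gamma)A\varepsilon.$$

At $\gamma=0$ we have $A>(1+\sqrt3/2)(R-3r_c)$. We can therefore fix $\gamma>0$ with

$$\frac{\pi r^2\varepsilon}{2D}<\frac{c_*r_c^2}{R-3r_c}.\tag{21}$$

For $X^2+Z^2\le r^2$, the natural orbits

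$$P_{X,Z}=\rho P_\circ+(X\cos t,\ -2X\sin t,\ Z\cos t)$$

have norm between $\rho-2r>r_{\min}$ and $R-\gamma r_c$.

*The scan.* Apply along-track impulses $-g/8,\ g/4,\ -g/8$ at times $2\pi k,\ 2\pi k+\pi,\ 2\pi k+2\pi$. By (4), they add $g$ to $X$, return $x_c$ and $y_c$ to zero, and cost $|g|/2$. A cross-track impulse $-g'$ at time $2\pi k+\pi/2$ adds $g'$ to $Z$. During this step, the state differs from that of $P_{X,Z}$ by $O(|g|+|g'|)$.

Let $(X,Z)$ traverse the chords $Z\in D\mathbb Z$ of the disk of radius $r$, in increasing order and alternating directions. Take one step per orbit, with $|g|\le\delta\varepsilon$ and $O(1/(\delta\varepsilon))$ steps per row. Join consecutive rows by a single step. These joining steps have size $O(\sqrt\varepsilon)$ and total size $O(1)$. The chords have total length $\pi r^2/D+O(1)$. The fuel is thus $\pi r^2/(2D)+O(1)$, and (21) gives the stated bound.

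*Coverage.* Let $|\theta|\le\delta$, and take $\bar\eta,\varepsilon\le\delta^2$. Constants below do not depend on $\delta$. Let $(X_k,Z_k)$ be the parameters at time $2\pi k$. At time $\theta+2\pi k+\phi$, where $|\phi|\le\varepsilon$, put $G_k(\phi)=z-q_z$ and $J_k(\phi)=\mu(\theta)\cdot(p-q)$. Then

$$G_k=Z_k-q_z+O(\delta),\qquad J_k=X_k-q_x+O(\delta),$$

$$\partial_\phi G_k=\tfrac{\sqrt3}2\rho+O(\delta),\qquad s(\theta)\cdot(p-q)\ge\rho-r_c-O(\delta).$$

By (11), $G_k(\phi)$ varies by $O(\delta\varepsilon)$ within a row and jumps by at most $D+O(\delta\varepsilon)$ between rows. By (10), consecutive values of $J_k(\phi)$ differ by $O(\delta\varepsilon)$ away from the ends of a row.

For small $\delta$, $G_k(0)$ changes sign during the scan. Hence $|G_k(0)|\le D/2+O(\delta\varepsilon)$ throughout some row. Using the slope of $G_k$, choose a single $\phi$ with $|\phi|\le(1-\gamma)\varepsilon$ such that, throughout this row,

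$$|G_k(\phi)|\le(1-2\gamma)(\rho-r_c)\varepsilon+O(\delta\varepsilon).$$

The row has height $q_z+O(\delta)$, so it extends at least $\gamma r_c/2$ beyond $q_x$ on both sides. Therefore $J_k(\phi)$ changes sign away from its ends, and $|J_k(\phi)|=O(\delta\varepsilon)$ for some $k$. At that time the viewing angle is at most $(1-2\gamma+O(\delta))\varepsilon$, and the Sun angle is $|\phi|$. For small $\delta$, this is a hit with $\mu_0=\vec z_H$.

Finally, $P_{X,Z}(t+\pi)=-P_{X,Z}(t)$ and $s(t+\pi)=-s(t)$. The same argument, applied to $-p$ and $-q$, covers phases near $\pi$. ∎

### D. A forced scan for short missions

**Lemma 6.** There is $T_0$ such that, for $T_0\le T\le\varepsilon^{-2}$, a scan on $[T/2,T]$ hits every pair at a speed of order $1/(\varepsilon^2T)$ and uses fuel $O(\varepsilon^{-4}/T)$.

*Proof.* For small $\gamma$, take $\bar\eta\le\gamma^2$ and put

$$m=\lceil\gamma\varepsilon T\rceil,\qquad N=\Big\lceil\frac1{\gamma\varepsilon}\Big\rceil,\qquad\Omega=\Big\lceil\frac1{\gamma^2\varepsilon^2T}\Big\rceil+\frac1m.$$

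Let $b_0$ rise linearly from $-3$ to $3$ on $[T/2,T]$, and set

$$p^*=2r_{\min}s+2r_ca\,\mu+r_cb\,\nu,\qquad a=\sin\Omega t,\qquad b=b_0+\frac{80}T\sin Nt.$$

For $T\ge80$ we have $2r_{\min}\le|p^*|\le5r_{\min}$, and $\varrho^*\ge2r_{\min}$ at phase $\pi/2$. Since $N^2/T\le4\Omega$, the fuel is $O(\Omega^2T)$, which has the stated order once $\gamma$ is fixed. The constants below do not depend on $\gamma$.

Fix a pair $(\theta,q)$ and define

$$G(t)=\nu\cdot(p-q)=r_cb+\nu\cdot(\tilde p-q),\qquad J(t)=\mu\cdot(p-q)=2r_ca+\mu\cdot(\tilde p-q).$$

*Finding a row.* Let $G_0$ denote $G$ with $b_0$ in place of $b$. Along the times $\theta+2\pi k$, it changes sign, with jumps of at most $80r_c/T+\bar\eta\varepsilon$ by (10). At one such time, $|G_0|$ is at most this amount. For large $T_0$, we have $|b_0|\le2$ there, so that time is at least $T/12$ from either end of the scan. During the next $2\pi/N$ time units, $G_0$ changes by $O(\gamma\varepsilon)$ while $\sin Nt$ completes a period. Hence $|G(t')|\le C\gamma\varepsilon$ at some time $t'$ within $C\gamma\varepsilon$ of $\theta$ modulo $2\pi$.

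*Staying in the row.* Consider the intervals

$$I_j=t'+2\pi j+[0,\Delta],\qquad0\le j<m,\qquad\Delta=\frac{2\pi}{m\Omega}\le2\pi\gamma\varepsilon.$$

They lie inside the scan. On their union, $b_0$ changes by $O(\gamma\varepsilon)$. Since $N$ is an integer, the oscillating part of $b$ changes by at most $80N\Delta/T=O(\gamma\varepsilon)$. The term $\nu\cdot(\tilde p-q)$ also changes by $O(\gamma\varepsilon)$, by (9) and (11). Here (11) is needed only if $m\ge2$, in which case $T/2\ge1/\varepsilon$, and we always have $m\varepsilon\le2$. Thus $|G|\le C\gamma\varepsilon$ on every $I_j$.

*Finding a column.* The phase $\Omega t$ at the end of $I_j$ equals, modulo $2\pi$, its value at the start of $I_{j+1}$. Across all the intervals it completes a period. Since $|\tilde p-q|\le1.25r_c$, the function $J$ takes both signs. Its jumps between consecutive intervals are $O(\gamma\varepsilon)$ by (9) and (10). Therefore $|J(t_*)|\le C\gamma\varepsilon$ at some time $t_*$ in their union.

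Since $s\cdot(p-q)\ge r_{\min}-\bar\eta$, both angles in (13) are at most $C\gamma\varepsilon$ at $t_*$. Moreover, $|a(t_*)|\le3/4$, so $|\dot a|\ge\Omega/2$ for the next $\varepsilon/\Omega$ time units. On that interval,

$$\dot p=2r_c\dot a\,\mu(\theta)+O(1+\varepsilon\Omega).$$

As $\Omega\ge\gamma^{-2}$, a small $\gamma$ gives a hit at speed $\Omega$. ∎

The following section combines the scans with the navigation laws.

## VII. Analysis of the Closed-Loop System

The following theorem is the main result of the paper.

**Theorem 4.** Fix the radii, $\beta$ and $\mathcal X_0$ as in Section II. There are positive constants $\eta,\varepsilon_0,T_0,c,C$ and $\kappa_1<\kappa_2$ such that, under Assumptions 1–3, the following hold for all $\varepsilon\le\varepsilon_0$ and $T\ge T_0$.

1. In each of the three cases below, $c\,\Phi\le F_{\rm known}(\varepsilon,T)\le F_{\rm cam}(\varepsilon,T)\le C\,\Phi$, where

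$$\Phi=\begin{cases}\varepsilon^{-4}/T,&T\le\kappa_1\varepsilon^{-2},\\ \varepsilon^{-1},&T\ge\kappa_2\varepsilon^{-2},\ \beta=0,\\ 1,&T\ge\kappa_2\varepsilon^{-2},\ \beta\ne0.\end{cases}$$

2. If $\beta=0$ and $T\ge\kappa_2\varepsilon^{-2}$, then, uniformly in $T$ as $\varepsilon\to0$,

$$(1-o(1))\frac{c_*r_c^2}{R\,\varepsilon}\le F_{\rm known}(\varepsilon,T)\le F_{\rm cam}(\varepsilon,T)\le\frac{c_*r_c^2}{(R-3r_c)\,\varepsilon}.$$

3. The policies that attain these upper bounds track every $\varepsilon$-exposed point with dwell time $c\min\{\varepsilon,\varepsilon^3T\}$ and parallax $c\varepsilon$. For some chief, no safe undisturbed trajectory of duration at most $T$ gives every feature a dwell time above $C\min\{\varepsilon,\varepsilon^3T\}$, whatever its fuel.

*Proof.* The lower bounds on fuel and the limit on dwell time are Theorems 2 and 3.

For the upper bounds, the deputy performs the acquisition of Lemma 1. The reference then transfers from the estimated state to the natural orbit $2r_{\min}P_\circ$ and coasts.

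- If $T\le\kappa_1\varepsilon^{-2}$, it enters the scan of Lemma 6 at time $T/2$.
- For a long mission, it coasts until time $1/\varepsilon$. If $\beta\ne0$, it runs the scans of Lemma 4 for all pairs. If $\beta=0$, it runs the scan of Lemma 5, followed by those of Lemma 4 for the pairs with $\operatorname{dist}(\theta,\pi\mathbb Z)\ge\delta$.

The long reference lasts $O(\varepsilon^{-2})$, which defines $\kappa_2$.

Consecutive segments are joined in unit time by a radial segment and a great-circle arc, with impulses at the junctions. There is a bounded number of these transfers. Each costs $O(1)$, except the entry into the forced scan, which costs $O(\Omega)$.

The whole reference stays in a fixed compact subset of the interior of $\mathcal S$. It is admissible with $L=4\pi+2$ and with $M,\varrho_0$ independent of $\varepsilon$ and $T$. Choose $\bar\eta$ smaller than its distance to the boundary of $\mathcal S$, and small enough for Lemmas 4–6. Then choose $\eta$ by Theorem 1.

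The closed loop is safe by Lemma 1 and (9). Acquisition and feedback use $O(1)$ fuel. Lemmas 4–6 show that every pair is hit and bound the remaining fuel. The margin $c/\varepsilon$ in Lemma 5 absorbs all the $O(1)$ costs in part 2. Lemma 3 gives the dwell time and parallax. ∎

Although Theorem 4 leaves the window $\kappa_1<\varepsilon^2T<\kappa_2$ unresolved, the comparison between the two deputies extends across it.

**Corollary 1.** Under the hypotheses of Theorem 4, for every $T\ge\kappa_2T_0/\kappa_1$,

$$F_{\rm cam}(\varepsilon,T)\le C\,F_{\rm known}(\varepsilon,\kappa_1T/\kappa_2).$$

*Proof.* If $T\ge\kappa_2\varepsilon^{-2}$, apply part 1 at duration $T$. Otherwise apply it at duration $\kappa_1T/\kappa_2$. In both cases, use monotonicity in $T$. ∎

*Remark 3.* The hits in Lemma 4 occur exactly at phase $\theta$. For $\beta\ne0$, the bounded-fuel policy therefore also inspects a chief whose configuration in Hill's frame repeats every orbit, with exposure evaluated in the configuration at that phase. Examples are an inertially fixed chief and a chief with Sun-tracking panels.

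## VIII. Results and Discussion

Corollary 1 shows that, in the worst case over shapes, a map of the chief and perfect navigation together improve fuel and time by at most constant factors. Part 3 of Theorem 4 shows that dwell time and parallax can be guaranteed before flight without changing the order of the fuel. Dwell time and excitation enter the analysis of [1] as conditions on the motion.

The critical duration also matters when thrust is bounded. If $|u|\le u_{\max}$, then $F\le u_{\max}T$, and Theorem 2 gives

$$T\ge c\,\varepsilon^{-2}\min\{1,u_{\max}^{-1/2}\}.$$

The parameters of [1] are $n=0.001027$ rad/s, $r_c=10$ m, $R=800$ m and $\beta=0$. For long missions, part 2 places the leading coefficient of $1/\varepsilon$ in the optimal $\Delta v$ between $5.40\times10^{-5}$ and $5.62\times10^{-5}$ m/s. Since $R/(R-3r_c)<1.04$, the camera-only policy is asymptotically within 4% of the worst-case optimum for a fully informed deputy. With these radii, however, transfers on the scale $nR\approx0.8$ m/s outweigh the leading term unless $\varepsilon$ is extremely small.

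The results are asymptotic, and no simulation is reported. The other constants, including $\eta$, have not been evaluated, and they are not uniform as $\beta$ approaches $0$ or $\pm\pi/2$. The model neglects the angular size of the Sun and the shadow of the deputy, both of which matter for very narrow recesses. Thrust errors are covered only to the extent that they satisfy the disturbance bound in (6).

## IX. Conclusion

This paper determines the worst-case order of the fuel needed to inspect a self-occluding satellite under Clohessy–Wiltshire dynamics, outside a constant-factor window of mission durations. The fuel falls sharply at a duration of order $\varepsilon^{-2}$ orbits. Beyond that duration, it is bounded independently of the shape when the Sun is inclined to the orbital plane. For an in-plane Sun, along-track recesses force a cost of order $1/\varepsilon$. Safe policies that use bearings of fixed accuracy attain these rates and provide dwell times of optimal order.

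Future work includes deciding whether the transition occurs at a single value of $\varepsilon^2T$ and describing the crossover when $\beta$ and $\varepsilon$ tend to zero together. Tumbling chiefs, thin safe shells and multiple deputies also remain to be treated.
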